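# τ-estimates for the multivariate linear model: short proofs of the breakdown bound and of asymptotic normality under unimodal elliptical errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

García Ben, Martínez and Yohai bounded the breakdown point of τ-estimates for the multivariate linear model and stated, with a heuristic proof, that the regression estimates are asymptotically normal. We give short and complete proofs of both results, under their conditions on the (even) loss functions. For normality, the errors have a unimodal elliptical density, the regressors are i.i.d. with a finite nonsingular second moment matrix, and the constant in the limiting covariance must be well defined. The main tool is an identity that writes the excess expected loss as an integral over the symmetric difference of a ball and an ellipsoid of equal volume. It yields both consistency and the quadratic expansion of the criterion, without estimating equations.

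*AMS subject classification:* 62F35; 62H12; 62J05

*Keywords:* Multivariate regression; τ-estimates; Breakdown point; Asymptotic normality

## 1. Introduction

Consider observations $z_i=(x_i',y_i')'$, $1\le i\le n$, with $x_i\in\mathbb R^p$ and $y_i\in\mathbb R^q$, from the multivariate linear model (MLM)

$$y_i=B_0'x_i+u_i. \tag{1.1}$$

In the asymptotic results the pairs $(x_i,u_i)$ are independent copies of a pair $(x,u)$, with $x$ independent of $u$.

Yohai and Zamar [15] introduced τ-estimates for $q=1$, and Lopuhaä [9] developed them for multivariate location and scatter. García Ben, Martínez and Yohai [7] extended them to (1.1). Their central claim is that these estimates are both robust and efficient. Robustness is expressed by a breakdown bound (their Theorem 2). Efficiency is expressed by asymptotic normality (their Theorem 5), which rests on consistency (their Theorem 4). The argument in [7] passes through estimating equations, the influence function, twelve lemmas and a uniqueness theorem of Davies [3], and the last steps for Theorems 4 and 5 are heuristic.

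Complete proofs exist for related estimates. Kudraszow and Maronna [8] treated MM-estimates for the MLM, assuming sixth moments of $x$ for normality. Fasano et al. [6] treated S- and MM-estimates for $q=1$, with twice continuously differentiable losses. Lopuhaä et al. [11] and Lopuhaä [10] treated S- and MM-estimates with structured covariance matrices. These works confine the estimate to a compact set by restricting the mass of hyperplanes, and then linearize estimating equations. As for τ-scales, Bergesio et al. [2] proved consistency in the principal fitted components model, and Agostinelli and Yohai [1] stated limit theorems for composite estimates without formal proofs. We know of no earlier complete proof of Theorem 5 of [7].

Here we prove the three theorems directly from the minimization problem. The breakdown bound follows from the fact that the criterion is equivalent to a matrix norm, uniformly over the contaminated samples. For the limit theorems we write the error distribution as a mixture of uniform distributions on balls, which leads to an exact formula for the excess loss (Lemma A.1). This one formula replaces Davies' theorem, the preliminary compactness argument, and the computation and inversion of a Jacobian. The only empirical process tools are two general textbook facts, stated in the Appendix. Section 4 makes explicit some hypotheses that are tacit in [7].

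Several ingredients are borrowed. The mixture is Khintchine's representation (see [4]), and comparing sets of equal volume is the argument of the Neyman–Pearson lemma. The resulting inequality for the expected loss is due to Davies [3]; see also [13]. The use of A6 below comes from [15], and the count of points away from a hyperplane is as in [7]. The handling of the random remainder and the final completion of a square follow Pollard [12, Section VII.1] and van der Vaart [14, Theorem 5.23].

Section 2 defines the estimates, Section 3 gives the breakdown bound and Section 4 the limit theorems. All proofs are in the Appendix.

## 2. τ-estimates for the MLM

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The losses $\rho_1,\rho_2$ are even functions, as in [15]. We number the assumptions as in [7]. For $j=1,2$:

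- **(A1)** $\rho_j(0)=0$.
- **(A2)** $\rho_j$ is nondecreasing on $[0,\infty)$.
- **(A3)** $\rho_j$ is continuous.
- **(A4)** $0<a_j=\sup\rho_j<\infty$.
- **(A5)** $\rho_j(v)<\rho_j(t)$ whenever $0\le v<t$ and $\rho_j(v)<a_j$.

Put $\psi_j=\rho_j'$. The limit theorems also use

- **(A6)** $\rho_2$ is of class $C^1$, and $2\rho_2(v)>v\psi_2(v)$ for all $v>0$.

Fix $0<\kappa_1<a_1$ and $\kappa_2>0$, and let $\eta=\kappa_1/a_1$. The M-scale $s$ and the τ-scale of $v_1,\dots,v_n\ge0$ are given by

$$\frac1n\sum_{i=1}^n\rho_1(v_i/s)=\kappa_1,\qquad \tau^2=\frac{s^2}{n}\sum_{i=1}^n\rho_2(v_i/s). \tag{2.1}$$

Suppose that more than $n\eta$ of the $v_i$ are nonzero, as will be the case whenever we use (2.1). Then the first average crosses the level $\kappa_1$ and is strictly decreasing in $s$ there. Hence $s$ and $\tau$ are unique, positive, continuous in the $v_i$, and homogeneous of degree one.

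A τ-estimate $(\widetilde B,\widetilde\Sigma)$ minimizes $\det\Sigma$ among the pairs $(B,\Sigma)$, $\Sigma$ positive definite, for which the norms $|\Sigma^{-1/2}(y_i-B'x_i)|$ have $\tau^2=\kappa_2$. This definition is regression and affine equivariant.

The constraint can be removed in the usual way. Write $\Sigma=\sigma^2\Gamma^{-2}$ with $\det\Gamma=1$, and put $H=-\Gamma B'$. The $q\times(p+q)$ matrix $A=(H,\Gamma)$ ranges over the closed set

$$\mathcal A=\{(H,\Gamma):\ \Gamma\text{ symmetric positive definite},\ \det\Gamma=1\},$$

which contains $A_0=(0,I_q)$. Let $s_n(A)$ and $\tau_n(A)$ be the scales of $|Az_1|,\dots,|Az_n|$. The constraint reads $\sigma^2=\tau_n^2(A)/\kappa_2$, and $\det\Sigma=\sigma^{2q}$. So the τ-estimates are

$$\widetilde B=-\widetilde H'\widetilde\Gamma^{-1},\qquad \widetilde\Sigma=\frac{\tau_n^2(\widetilde A)}{\kappa_2}\,\widetilde\Gamma^{-2},\qquad \widetilde A=(\widetilde H,\widetilde\Gamma)\in\arg\min_{\mathcal A}\tau_n. \tag{2.2}$$

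## 3. Breakdown point

Fix a sample $Z=\{z_1,\dots,z_n\}$ and put $h=\max_{a\ne0}\#\{i:a'z_i=0\}$. Let $\mathcal Z_m$ consist of the samples obtained by changing at most $m$ points of $Z$. The breakdown point [5] of $\widetilde B$ is the least $m/n$ for which $\widetilde B$ is unbounded on $\mathcal Z_m$. That of $\widetilde\Sigma$ is the least $m/n$ for which $\widetilde\Sigma$ or $\widetilde\Sigma^{-1}$ is unbounded there.

**Theorem 1** ([7, Theorem 2]). *Assume A1–A5 and let $m<\min(n\eta,\ n(1-\eta)-h)$. Then τ-estimates exist for every sample in $\mathcal Z_m$, and $\widetilde B$, $\widetilde\Sigma$ and $\widetilde\Sigma^{-1}$ are bounded on $\mathcal Z_m$. Hence both breakdown points are at least $\min(\eta,\ 1-\eta-h/n)$.*

## 4. Consistency and asymptotic normality

The assumption on the errors has two parts.

- **(A7a)** $u$ has density $(\det\Sigma_0)^{-1/2}f_0^*(u'\Sigma_0^{-1}u)$, with $f_0^*$ nonincreasing and $\Sigma_0$ positive definite.

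Let $v=|\Sigma_0^{-1/2}u|$, and define $k_0$ and $\sigma_0$ by $E\rho_1(v/k_0)=\kappa_1$ and $\sigma_0^2E\rho_2(v/k_0)=\kappa_2$.

- **(A7b)** There is $r_0>0$ such that $\rho_1$ or $\rho_2$ is strictly increasing on $[0,r_0]$ and $k_0^2r_0^2$ is a point of decrease of $f_0^*$, that is, $f_0^*(a)>f_0^*(b)$ whenever $0<a<k_0^2r_0^2<b$.

In [7] the point of decrease is required to lie where both losses increase, and the correspondence between the argument $v^2$ of $f_0^*$ and the argument $v/k_0$ of $\rho_j$ is left implicit. It cannot be ignored. If $x\equiv1$ and the density is flat on a neighborhood of the closed ellipsoid outside which both $\rho_j(v/k_0)$ are constant, then small shifts of $B_0$ leave the population criterion unchanged.

**Theorem 2** ([7, Theorem 4]). *Assume A1–A6, A7a, A7b, and $P(a'x=0)<1$ for all $a\ne0$. Then, with probability one, τ-estimates exist for all large $n$, and every choice of them satisfies*

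$$\widetilde B_n\to B_0,\qquad \widetilde\Sigma_n\to(k_0^2/\sigma_0^2)\,\Sigma_0.$$

The condition on $x$ follows from the standing assumption of [7] that the design matrix has rank $p$.

For normality we add the following.

- **(A8)** $M=E(xx')$ is finite and nonsingular.
- **(A9)** $\rho_1$ and $\rho_2$ are twice differentiable.
- **(A10)** $\rho_1$ and $\rho_2$ are constant on $[m_0,\infty)$ for some $m_0>0$.

Define

$$C=E\Big[2\rho_2\Big(\frac v{k_0}\Big)-\frac v{k_0}\psi_2\Big(\frac v{k_0}\Big)\Big],\qquad D=E\Big[\frac v{k_0}\psi_1\Big(\frac v{k_0}\Big)\Big],$$

$\psi^*=C\psi_1+D\psi_2$, $w^*(t)=\psi^*(t)/t$, and

$$c_0=\frac{q}{E\big[(q-1)w^*(v/k_0)+\psi^{*\prime}(v/k_0)\big]}. \tag{4.1}$$

The statement in [7] involves $c_0$, so it presupposes that the expectation in (4.1) is finite and nonzero. We then say that $c_0$ is *well defined*. We will see that this implies A7b, so the next theorem does not depend on how that condition is read.

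**Theorem 3** ([7, Theorem 5]). *Assume A1–A6, A7a and A8–A10, and let $c_0$ be well defined. Then every measurable choice of τ-estimates satisfies*

$$\widetilde B_n-B_0=\frac{c_0}{n}\sum_{i=1}^n w^*\Big(\frac{|\Sigma_0^{-1/2}u_i|}{k_0}\Big)M^{-1}x_iu_i'+o_P(n^{-1/2}). \tag{4.2}$$

*Consequently $n^{1/2}\operatorname{vec}(\widetilde B_n-B_0)$ converges in distribution to $N(0,V)$, where*

$$V=\frac{c_0^2k_0^2}{q}\,E\big[\psi^{*2}(v/k_0)\big]\ \Sigma_0\otimes M^{-1}.$$

**Remark.** The terms averaged in (4.2) are values of the influence function computed in [7, Theorem 3], a result that we do not use. The second derivatives in A9 need not be continuous or bounded.

## Appendix

### A.1. Theorem 1

**Proof of Theorem 1.** We claim that there are positive constants $c_1,c_2$ such that

$$c_1\|A\|\le\tau_n(A)\le c_2\|A\| \tag{A.1}$$

for every nonzero $q\times(p+q)$ matrix $A$ and every sample in $\mathcal Z_m$.

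By homogeneity take $\|A\|=1$. In the original sample, the $(h+1)$th smallest of the numbers $|Az_i|$ is positive, because $A$ has a nonzero row. It is continuous in $A$, so it is at least some $\delta>0$ on the unit sphere. Also $|Az_i|\le b=\max_i|z_i|$. Thus in any sample of $\mathcal Z_m$ at least $n-m-h>n\eta$ of the norms are $\ge\delta$, and at most $m$ exceed $b$. Their M-scale $s$ therefore satisfies

$$(n-m-h)\,\rho_1(\delta/s)\le n\eta a_1\le ma_1+n\rho_1(b/s).$$

The left inequality fails for small $s$. The right one fails for large $s$, since $m<n\eta$. So $s$ lies in a fixed compact subinterval of $(0,\infty)$, and (A.1) follows from $s^2\rho_2(\delta/s)/n\le\tau_n^2(A)\le a_2s^2$.

By (A.1) the continuous function $\tau_n$ attains its minimum on $\mathcal A$, and each minimizer satisfies $1\le\|\widetilde A\|\le c_2\|A_0\|/c_1$. Hence $(\widetilde A,\tau_n(\widetilde A))$ stays in a fixed compact subset of $\mathcal A\times(0,\infty)$. By (2.2), $\widetilde B$, $\widetilde\Sigma$ and $\widetilde\Sigma^{-1}$ are continuous functions of this pair. □

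### A.2. Theorem 2

By equivariance we may replace $y$ by $k_0^{-1}\Sigma_0^{-1/2}(y-B_0'x)$. From now on, then, $B_0=0$, $\Sigma_0=I_q$, $k_0=1$ and $z=(x',u')'$. Put

$$g_j(s)=E\rho_j(|u|/s),\qquad \Phi_j(A,s)=E\rho_j(|Az|/s)-g_j(s).$$

The density of $u$ is positive near the origin, so $g_1$ is strictly decreasing, with $g_1(1)=\kappa_1$. By A6, $s^2\rho_2(t/s)$ has positive derivative in $s$ for each $t>0$. In particular $s^2g_2(s)$ is strictly increasing.

Let $K$ be the closed unit ball of $\mathbb R^q$. The density of $u$ is $\varphi(|u|)$, with $\varphi$ nonincreasing. Almost everywhere it equals $\int 1_{rK}(u)\,d\nu(r)$, where $\nu=-d\varphi$. We may therefore write

$$u=RU,$$

where $U$ is uniform on $K$, $R>0$ has distribution $\operatorname{vol}(rK)\,d\nu(r)$, and $R,U,x$ are independent. The positive support points of $R$ are exactly the points of decrease of $\varphi$. So the number $r_0$ in A7b is a support point of $R$.

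We drop the index $j$ in statements that apply to either loss.

**Lemma A.1.** *Assume A1–A5 and A7a. For $A=(H,\Gamma)\in\mathcal A$ and $s>0$ we have $\Phi(A,s)=E\,J(A,s;R,x)$, where*

$$J(A,s;r,x)=\frac1{\operatorname{vol}K}\int_{K\triangle Q}\big|\rho(r|t|/s)-\rho(r/s)\big|\,dt,\qquad Q=\Gamma K+Hx/r.$$

*In particular $\Phi(A,s)\ge0$.*

**Proof.** Given $R=r$ and $x$, the vectors $Az/r$ and $u/r$ are uniform on $Q$ and $K$. These sets have the same volume, so we may subtract a constant from the loss. The conditional excess loss is thus

$$\frac1{\operatorname{vol}K}\Big(\int_Q-\int_K\Big)\big[\rho(r|t|/s)-\rho(r/s)\big]\,dt. \tag{A.2}$$

The bracket is $\le0$ on $K$ and $\ge0$ outside $K$, so (A.2) equals $J$. □

**Lemma A.2.** *Under the assumptions of Theorem 2, let $\rho$ be a loss that is strictly increasing on $[0,r_0]$. If $A_n\in\mathcal A$, $t_n\to1$ and $\Phi(A_n,t_n)\to0$, then $A_n\to A_0$.*

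**Proof.** The hypotheses pass to subsequences, so it suffices to find a subsequence tending to $A_0$. For every neighborhood $O$ of $r_0$,

$$\inf_{r\in O}E\,J(A_n,t_n;r,x)\le\Phi(A_n,t_n)/P(R\in O)\to0.$$

Hence, along a subsequence, there are $r_n\to r_0$ such that $J(A_n,t_n;r_n,x)\to0$ in mean and for almost every $x$. Fix such an $x$, and write $Q_n=\Gamma_nK+\mu_n$ with $\mu_n=H_nx/r_n$. On $\lambda K$, $0<\lambda<1$, the integrand of $J$ is at least $\rho(r_n/t_n)-\rho(\lambda r_n/t_n)$, which has a positive limit. As $\lambda$ is arbitrary, $\operatorname{vol}(K\setminus Q_n)\to0$.

For a unit vector $e$, the ellipsoid $Q_n$ lies in the slab $|e'(t-\mu_n)|\le|\Gamma_ne|$. It therefore misses one of the two caps $\{t\in K:\pm e't>|\Gamma_ne|-|e'\mu_n|\}$. It follows that

$$\liminf_n\ \min_{|e|=1}\big(|\Gamma_ne|-|e'\mu_n|\big)\ge1.$$

So the eigenvalues of $\Gamma_n$ are at least $1-o(1)$. Their product is 1, whence $\Gamma_n\to I_q$, and the same inequality then gives $\mu_n\to0$. Thus $H_nx\to0$ for almost every $x$. These vectors span $\mathbb R^p$, so $H_n\to0$. □

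Let $P_n$ denote the sample average and $P$ the expectation over $z$, with any parameters held fixed. We use the following standard result [12, Chapter II].

**Fact 1.** For i.i.d. vectors with any distribution on $\mathbb R^d$, the empirical probabilities of half-spaces converge to their true values uniformly, almost surely.

The condition $|Az|>t$, $t\ge0$, is the linear inequality $\langle A'A,zz'\rangle>t^2$ in $zz'$. So, almost surely,

$$\sup_{A,\,t\ge0}\big|P_n(|Az|>t)-P(|Az|>t)\big|\to0, \tag{A.3}$$

where $A$ ranges over all $q\times(p+q)$ matrices. We work on this event. Taking $t=0$ shows that $s_n$ and $\tau_n$ are defined and continuous on $\mathcal A$ for large $n$. Integrating against $d\rho_j(t)$ gives

$$P_n\rho_j(|Az|/s)=g_j(s)+\Phi_j(A,s)+o(1)\quad\text{uniformly in }A\text{ and }s>0. \tag{A.4}$$

If $A_n\to A_0$ and $t_n\to1$, then (A.3) also shows that the empirical distribution of $|A_nz|/t_n$ converges weakly to the law of $|u|$. That is,

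$$P_nf(|A_nz|/t_n)\to Ef(|u|)\quad\text{for every bounded continuous }f. \tag{A.5}$$

In particular $P_n\rho_1(|A_nz|/s)\to g_1(s)$ for each $s$. Since $g_1$ is strictly decreasing,

$$A_n\to A_0\quad\text{implies}\quad s_n(A_n)\to1\ \text{ and }\ \tau_n^2(A_n)\to g_2(1). \tag{A.6}$$

**Proof of Theorem 2.** Take any $A_n\in\mathcal A$ with $\tau_n(A_n)\le\tau_n(A_0)$, and put $t_n=s_n(A_n)$. By (A.4) and (A.6),

$$\kappa_1=g_1(t_n)+\Phi_1(A_n,t_n)+o(1),\qquad t_n^2P_n\rho_2(|A_nz|/t_n)\le g_2(1)+o(1). \tag{A.7}$$

Since $\Phi_1\ge0$, the first relation gives $\liminf t_n\ge1$. Suppose that $t_n\ge t>1$ infinitely often. For those $n$, monotonicity in the scale and $\Phi_2\ge0$ give

$$t_n^2P_n\rho_2(|A_nz|/t_n)\ge t^2P_n\rho_2(|A_nz|/t)\ge t^2g_2(t)+o(1).$$

This contradicts the second relation, because $t^2g_2(t)>g_2(1)$. So $t_n\to1$. Now (A.4) and (A.7) force $\Phi_j(A_n,t_n)\to0$ for both $j$, and Lemma A.2 gives $A_n\to A_0$.

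The sequence was arbitrary, so the closed sets $\{A\in\mathcal A:\tau_n(A)\le\tau_n(A_0)\}$ shrink to $A_0$. For large $n$ they are compact, so minimizers exist, and these tend to $A_0$. By (2.2) and (A.6), $\widetilde B_n\to0$ and $\widetilde\Sigma_n\to(g_2(1)/\kappa_2)I_q=\sigma_0^{-2}I_q$. Undoing the standardization gives the theorem. □

### A.3. Theorem 3

The assumptions of Theorem 3 hold throughout this section. We keep the previous standardization and also replace $x$ by $M^{-1/2}x$, so that $M=I_p$.

Each $\psi_j$ is continuous, differentiable at 0, and zero at 0 and beyond $m_0$. Hence $w_j(t)=\psi_j(t)/t$ satisfies $0\le w_j\le L$ for some constant $L$. Moreover $C>0$ by A6, and $D>0$ by A5 and the positivity of the density near the origin.

Given $R=r$, the norm $|u|$ has density $qt^{q-1}/r^q$ on $(0,r)$. An everywhere differentiable function with integrable derivative is the integral of that derivative, so (4.1) becomes

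$$\frac1{c_0}=E\Big[R^{-q}\int_0^R\big(t^{q-1}\psi^*(t)\big)'dt\Big]=E\,w^*(R).$$

This number is nonzero and $\psi^*\ge0$ on $[0,\infty)$. Therefore

$$\alpha:=E\,w^*(R)=1/c_0>0,\qquad \beta:=qE[R\psi^*(R)]>0.$$

Also, $\psi_j(r_0)>0$ for some $j$ and some support point $r_0$ of $R$. By A5 this gives A7b, and so Theorem 2 applies.

The next two lemmas expand the deterministic and the random part of an average loss, and the third combines them. For symmetric $S$ put $N(S)=E_e(e'Se)^2$, with $e$ uniform on the unit sphere. This quadratic form is positive definite on symmetric matrices.

**Lemma A.3.** *Let $A=(H,I_q+S)\in\mathcal A$ and $\varepsilon=\|A-A_0\|$. As $\varepsilon\to0$ and $s\to1$,*

$$\Phi(A,s)=\tfrac12E[w(R)]\,\|H\|^2+\tfrac q2E[R\psi(R)]\,N(S)+o(\varepsilon^2).$$

**Proof.** Assume $\varepsilon\le1/4$ and $1/2\le s\le2$. Fix $r$ and $x$, and put $\mu=Hx/r$ and $\delta=\|S\|+|\mu|$. Points of $Q$ have norm at most $1+\delta$, and points outside $Q$ have norm at least $1-\delta$. So $K\triangle Q$ lies in the shell $\big||t|-1\big|\le\delta$.

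For small $\varepsilon$, the ray in the direction of a unit vector $e$ leaves $Q$ at a radius $1+\xi(e)$, with $|\xi|\le\delta=O(\varepsilon)$. Uniformly in $e$,

$$1=\big|\Gamma^{-1}((1+\xi)e-\mu)\big|=1+\xi-e'Se-e'\mu+O(\varepsilon^2).$$

Thus $\xi=e'Se+e'\mu+O(\varepsilon^2)$. Since $\psi$ is continuous, $\rho(r\lambda/s)-\rho(r/s)=(r\psi(r)+o(1))(\lambda-1)$ as $\lambda,s\to1$. Writing (A.2) in polar coordinates, we get

$$\begin{aligned}
J&=qE_e\int_1^{1+\xi(e)}\big[\rho(r\lambda/s)-\rho(r/s)\big]\lambda^{q-1}d\lambda
=\tfrac q2\,r\psi(r)E_e\xi^2+o(\varepsilon^2)\\
&=\tfrac12w(r)|Hx|^2+\tfrac q2\,r\psi(r)N(S)+o(\varepsilon^2).
\end{aligned}$$

Here we used that $(e'Se)(e'\mu)$ is odd in $e$ and that $E_e(e'\mu)^2=|\mu|^2/q$. Since $E|Hx|^2=\|H\|^2$, it remains to dominate $J/\varepsilon^2$.

We have $\operatorname{vol}(K\triangle Q)=2\operatorname{vol}(K\setminus Q)\le2\min(1,q\delta)\operatorname{vol}K$. Since $|\rho(a)-\rho(b)|\le L|a^2-b^2|/2$, the integrand of $J$ is at most $2Lr^2\delta(2+\delta)$ on the shell. Hence

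$$J\le4L(2q+1)(r\delta)^2.$$

If $r\le4m_0+4|Hx|$, then $r\delta\le(4m_0+2|x|)\varepsilon$. Otherwise $\delta\le1/2$ and $r|t|/s\ge r/4>m_0$ on the shell, so $J=0$. In both cases $J/\varepsilon^2\le\text{const}\,(1+|x|^2)$, and dominated convergence applies. □

Our second tool is the maximal inequality for Lipschitz families [14, Example 19.7 and Corollary 19.35].

**Fact 2.** Let $f_a$, $a\in\mathbb R^d$, $|a|\le t$, be measurable functions with $f_0=0$ and $|f_a(z)-f_b(z)|\le\ell(z)|a-b|$. Then

$$E\sup_{|a|\le t}|(P_n-P)f_a|\le \gamma\,t\,(E\ell^2/n)^{1/2},$$

where $\gamma$ depends only on $d$.

**Lemma A.4.** *Let $G_n=(P_n-P)[w(|u|)uz']$. Then $G_n=O_P(n^{-1/2})$. For random matrices $A_n\to A_0$ in probability, not necessarily in $\mathcal A$,*

$$(P_n-P)\big[\rho(|A_nz|)-\rho(|u|)\big]=\langle G_n,A_n-A_0\rangle+o_P\big(\|A_n-A_0\|^2+n^{-1}\big).$$

**Proof.** The map $A\mapsto\rho(|Az|)$ has the continuous gradient $\nabla_A(z)=w(|Az|)Azz'$, read as 0 when $Az=0$. For $\|A-A_0\|\le1/2$ this gradient vanishes unless $|u|\le2m_0+|x|$. Its norm is therefore at most $\text{const}\,(1+|x|)$, which proves the first claim.

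For $\delta\le1/2$ put $\ell_\delta=\sup_{\|A-A_0\|\le\delta}\|\nabla_A-\nabla_{A_0}\|$. By dominated convergence, $E\ell_\delta^2\to0$ as $\delta\to0$. On the ball $\|A-A_0\|\le\delta$, the remainder

$$f_A=\rho(|Az|)-\rho(|u|)-\langle\nabla_{A_0},A-A_0\rangle$$

is $\ell_\delta$-Lipschitz in $A$. Split this ball according to $2^k\le1+\sqrt n\|A-A_0\|<2^{k+1}$, $k\ge0$, and apply Fact 2 with $t=\min(\delta,2^{k+1}/\sqrt n)$. This gives

$$E\sup_{\|A-A_0\|\le\delta}\frac{|(P_n-P)f_A|}{(\|A-A_0\|+n^{-1/2})^2}\le\gamma(E\ell_\delta^2)^{1/2}\sum_{k\ge0}\frac{2^{k+1}}{4^k}=4\gamma(E\ell_\delta^2)^{1/2}.$$

Since $\delta$ is arbitrary, Markov's inequality finishes the proof. □

Split $CG_{1n}+DG_{2n}=(W_n,T_n)$ into blocks of $p$ and $q$ columns. By the symmetry of $u$, $E[w^*(|u|)ux']=0$, and so

$$W_n=P_n[w^*(|u|)ux'].$$

**Lemma A.5.** *Let $A_n=(H_n,I_q+S_n)\in\mathcal A$ tend to $A_0$ almost surely, and put $\varepsilon_n=\|A_n-A_0\|+n^{-1/2}$. Then*

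$$D\big[\tau_n^2(A_n)-\tau_n^2(A_0)\big]=\langle W_n,H_n\rangle+\tfrac\alpha2\|H_n\|^2+\langle T_n,S_n\rangle+\tfrac\beta2N(S_n)+o_P(\varepsilon_n^2). \tag{A.8}$$

**Proof.** By (A.6), $t_n=s_n(A_n)$ and $b_n=s_n(A_0)$ tend to 1. Put

$$F_1(s)=P_n\rho_1(|A_nz|/s),\qquad F_2(s)=s^2P_n\rho_2(|A_nz|/s),$$

$$\Delta_j=P_n\big[\rho_j(|A_nz|/b_n)-\rho_j(|u|/b_n)\big].$$

By (A.5), $F_1'\to-D$ and $F_2'\to C$ along any arguments tending to 1. Since $F_1(t_n)=\kappa_1=P_n\rho_1(|u|/b_n)$, the mean value theorem gives

$$\Delta_1=F_1(b_n)-F_1(t_n)=(D+o(1))(t_n-b_n),$$

$$\tau_n^2(A_n)-\tau_n^2(A_0)=F_2(t_n)-F_2(b_n)+b_n^2\Delta_2=(C+o(1))(t_n-b_n)+b_n^2\Delta_2.$$

Eliminating $t_n-b_n$, we find

$$D\big[\tau_n^2(A_n)-\tau_n^2(A_0)\big]=(C+o(1))\Delta_1+(D+o(1))\Delta_2. \tag{A.9}$$

The same mean value argument, with $A_0$ in place of $A_n$, gives $P_n\rho_1(|u|)-\kappa_1=(D+o(1))(b_n-1)$. Hence $b_n-1=O_P(n^{-1/2})$, and both $A_n/b_n$ and $A_0/b_n$ are within $O_P(\varepsilon_n)$ of $A_0$. Apply Lemma A.4 to these two sequences and subtract:

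$$\Delta_j=\Phi_j(A_n,b_n)+\langle G_{jn},A_n-A_0\rangle+o_P(\varepsilon_n^2).$$

Now expand $\Phi_j$ by Lemma A.3. This shows that $\Delta_j=O_P(\varepsilon_n^2)$, and substitution in (A.9) gives (A.8). □

**Proof of Theorem 3.** By the proof of Theorem 2, the minimizers $\widetilde A_n=(\widetilde H_n,\widetilde\Gamma_n)$ tend to $A_0$ almost surely. For them the left side of (A.8) is $\le0$. The quadratic part of the right side is positive definite, and $W_n$ and $T_n$ are $O_P(n^{-1/2})$. Hence $\|\widetilde A_n-A_0\|=O_P(n^{-1/2})$.

Compare $\widetilde A_n$ with $A_n^*=(-W_n/\alpha,\widetilde\Gamma_n)\in\mathcal A$, which also tends to $A_0$ almost surely, by the strong law of large numbers. In the difference of the two expansions (A.8) the terms in $S_n$ cancel, leaving

$$0\ge D\big[\tau_n^2(\widetilde A_n)-\tau_n^2(A_n^*)\big]=\tfrac\alpha2\big\|\widetilde H_n+W_n/\alpha\big\|^2+o_P(n^{-1}).$$

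Therefore

$$\widetilde B_n=-\widetilde H_n'\widetilde\Gamma_n^{-1}=c_0W_n'+o_P(n^{-1/2}),$$

which is (4.2) once the standardization is undone.

In the original coordinates, $\operatorname{vec}(M^{-1}xu')=u\otimes M^{-1}x$. The summands in (4.2) are centered, and elliptical symmetry gives

$$E\big[w^{*2}(v/k_0)\,uu'\big]=\frac{k_0^2}{q}E\big[\psi^{*2}(v/k_0)\big]\,\Sigma_0.$$

Since $x$ and $u$ are independent, the central limit theorem yields the limit $N(0,V)$. □

## References

[1] C. Agostinelli, V.J. Yohai, Composite robust estimators for linear mixed models, arXiv:1407.2176, 2014.

[2] A. Bergesio, M.E. Szretter Noste, V.J. Yohai, A robust proposal of estimation for the sufficient dimension reduction problem, TEST 30 (2021) 758–783.

[3] P.L. Davies, Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices, Ann. Statist. 15 (1987) 1269–1292.

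[4] S. Dharmadhikari, K. Joag-Dev, Unimodality, Convexity, and Applications, Academic Press, Boston, 1988.

[5] D.L. Donoho, P.J. Huber, The notion of breakdown point, in: A Festschrift for Erich L. Lehmann, 1983, pp. 157–184.

[6] M.V. Fasano, R.A. Maronna, M. Sued, V.J. Yohai, Continuity and differentiability of regression M functionals, Bernoulli 18 (2012) 1284–1309.

[7] M. García Ben, E. Martínez, V.J. Yohai, Robust estimation for the multivariate linear model based on a τ-scale, J. Multivariate Anal. 97 (2006) 1600–1622.

[8] N.L. Kudraszow, R.A. Maronna, Estimates of MM type for the multivariate linear model, J. Multivariate Anal. 102 (2011) 1280–1292.

[9] H.P. Lopuhaä, Multivariate τ-estimators for location and scatter, Canad. J. Statist. 19 (1991) 307–321.

[10] H.P. Lopuhaä, Multivariate MM-estimators with auxiliary scale for linear models with structured covariance matrices, arXiv:2511.05134, 2025.

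[11] H.P. Lopuhaä, V. Gares, A. Ruiz-Gazen, S-estimation in linear models with structured covariance matrices, arXiv:2208.01939, 2022.

[12] D. Pollard, Convergence of Stochastic Processes, Springer, New York, 1984.

[13] K.S. Tatsuoka, D.E. Tyler, On the uniqueness of S-functionals and M-functionals under nonelliptical distributions, Ann. Statist. 28 (2000) 1219–1243.

[14] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.

[15] V.J. Yohai, R.H. Zamar, High breakdown-point estimates of regression by means of the minimization of an efficient scale, J. Amer. Statist. Assoc. 83 (1988) 406–413.
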